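# NEARLY TIGHT HARDNESS OF APPROXIMATING STEINER NETWORKS WITH NODE-WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Node-Weighted Steiner Network (NWSN) problem one seeks a subgraph of minimum node-weight, in an undirected graph on $n$ nodes, that meets edge-connectivity requirements of at most $r_{\max}$ between the terminals in a set $U$. Nutov [*SIAM J. Comput.*, 39 (2010), pp. 3001–3022] obtained the ratio $O(r_{\max}\ln|U|)$ and asked whether a ratio sublinear in $r_{\max}$ is possible. We answer this question in the negative, assuming P $\neq$ NP. For any constants $\varepsilon,c>0$, it is NP-hard to approximate NWSN within $r_{\max}-\varepsilon$, even when $r_{\max}\ge\log^c n$. This excludes the ratio $r_{\max}^{1-\varepsilon}\cdot\mathrm{polylog}(n)$. We then consider a single pair of terminals with requirement $k$. Unless Clique has a randomized fixed-parameter algorithm, this case admits neither the ratio $o(\sqrt k)$ nor the ratio $k^{1/2-\varepsilon}n^{o(1)}$ (with computable $o(\cdot)$ terms), even for unit weights in simple graphs. For such instances the ratio $O(\sqrt k)$ is known, so under this assumption their approximability is determined up to a constant factor. The single-pair result does not use the PCP theorem. It rests on a decomposition theorem for small subgraphs of a random orthogonality graph.

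**Key words.** Steiner networks, node-weights, edge-disjoint paths, hardness of approximation, parameterized complexity

**AMS subject classifications.** 68Q17, 68W25, 05C40

## 1. Introduction.

### 1.1. Motivation, problem definition, and previous work.

When the weights of a network lie on its edges, high connectivity is no obstacle to approximation: Jain's algorithm [11] has ratio 2 for arbitrary edge-connectivity requirements. When the weights lie on the nodes, many edge-disjoint paths can share one expensive node, and a good algorithm has to discover this sharing. We study how much of it an efficient algorithm can discover.

Graphs are undirected and may have parallel edges unless they are called simple. We write $\lambda_H(u,v)$ for the $uv$-edge-connectivity of a graph $H$, and $w(H)$ for the total weight of its nodes.

**Node-Weighted Steiner Network (NWSN).**
*Instance:* A graph $G=(V,E)$, nonnegative weights $w$ on $V$, terminals $U\subseteq V$, and an integer requirement $r(u,v)$ for each pair of terminals.
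*Objective:* Minimize $w(H)$ over the subgraphs $H$ that contain $U$ and satisfy $\lambda_H(u,v)\ge r(u,v)$ for each pair.

Put $n=|V|$, and let $r_{\max}$ be the largest requirement. The case $U=\{s,t\}$, $r(s,t)=k$ is called **Node-Weighted $k$-Flow (NWkF)**.

For $r_{\max}=1$, Klein and Ravi [13] gave the ratio $O(\ln|U|)$, which is best possible because of the hardness of Set-Cover [8, 6]. Nutov [18] obtained $O(r_{\max}\ln|U|)$ for NWSN and $k$ for NWkF. His algorithms raise the connectivity by one unit at a time, and each step is charged to the whole optimum. His first open problem asks whether the dependence on $r_{\max}$ can be made sublinear. The linear dependence is also present in the $O(r_{\max})$-approximation of Chekuri, Ene, and Vakilian [4] for planar graphs.

Sublinear ratios are known for some single-pair instances. Hajiaghayi et al. [10] gave the ratio $O(\sqrt{k\ln k})$ for a bipartite case. Nutov [19] gave the ratio $2\sqrt{2k}$ for Min-Power $k$ Edge-Disjoint $st$-Paths in simple graphs. With unit costs, that problem is NWkF with unit weights in simple graphs, namely, finding $k$ edge-disjoint $st$-paths that use the fewest nodes.

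On the hardness side, [18] reduces Densest $\ell$-Subgraph to NWkF. Chakrabarty et al. [2] proved Label Cover hardness for undirected single-pair capacitated network design, whose edges can be simulated by weighted nodes and parallel edges. These results do not determine which power of the requirement is needed.

The closest earlier result we know is due to Manurangsi, Rubinstein, and Schramm [16]. They exclude the ratio $o(\sqrt k)$ for Smallest $k$-Edge Subgraph under the Strongish Planted Clique Hypothesis, an average-case assumption. The reduction in [18] transfers this bound to NWkF with parallel edges. For the related Directed Steiner Network problem with $k$ pairs, Dinur and Manurangsi [5] obtained the bound $k^{1/4-o(1)}$ from exponential-time hypotheses.

### 1.2. Our results.

Our first theorem shows that the linear dependence on $r_{\max}$ is necessary.

**THEOREM 1.1.** *Let $0<\varepsilon<1$ and $c>0$ be constants. It is NP-hard to approximate NWSN within $r_{\max}-\varepsilon$, even when all pairs of terminals have the same requirement $r_{\max}\ge\log^c n$. Unless $\mathrm{NP}\subseteq\mathrm{Quasi(P)}$, no polynomial time algorithm achieves this ratio even when $r_{\max}\ge 2^{\log^{1-\varepsilon}n}$.*

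The lower bound on $r_{\max}$ is essential to the statement, since for constant $r_{\max}$ Set-Cover already gives a larger gap. Unless P $=$ NP, Theorem 1.1 excludes both
$$r_{\max}^{1-\varepsilon}\cdot\mathrm{polylog}(n)\qquad\text{and}\qquad(1-\varepsilon)r_{\max}+\mathrm{polylog}(n).$$
Unless $\mathrm{NP}\subseteq\mathrm{Quasi(P)}$, it also excludes $r_{\max}^{1-\varepsilon}\,2^{\log^{1-\varepsilon}n}$. Thus the ratio in [18] is optimal up to its logarithmic factor.

The instances in Theorem 1.1 have many terminals and nonuniform weights. Our second theorem concerns two terminals and unit weights. A *randomized fixed-parameter algorithm* for Clique decides, with bounded error, whether an $N$-vertex graph has a clique of size $d$, in time $h(d)N^{O(1)}$ for some computable $h$. The nonexistence of such an algorithm is the randomized form of the assumption $\mathrm{FPT}\ne\mathrm{W}[1]$.

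**THEOREM 1.2.** *Let $\varepsilon>0$, and let $f,g$ be positive computable functions, where $g$ is nondecreasing and unbounded. Suppose that NWkF with unit weights in simple graphs admits one of the following:*

- *a $\sqrt k/g(k)$-approximation algorithm with running time $f(k)\,n^{O(1)}$;*
- *a $k^{1/2-\varepsilon}\,n^{1/g(n)}$-approximation algorithm with polynomial running time.*

*Then Clique has a randomized fixed-parameter algorithm.*

Here a ratio smaller than 1 is read as 1. Combining Theorem 1.2 with the algorithm of [19] gives a tight bound.

**COROLLARY 1.3.** *Unless Clique has a randomized fixed-parameter algorithm, the ratio $2\sqrt{2k}$ cannot be improved by any computable, nondecreasing, unbounded factor $g(k)$. This holds both for unit-weight NWkF and for Min-Power $k$ Edge-Disjoint $st$-Paths, in simple graphs.*

*Remark.* Both reductions tolerate a loss of connectivity. On the instances of Theorem 1.1, achieving connectivity $\ell\le r_{\max}$ at weight $(\ell-\varepsilon)\cdot\mathsf{opt}$ is already hard, where $\mathsf{opt}$ refers to the full requirement. Theorem 1.2 remains true for algorithms that find $k/\beta$ paths of weight at most $\rho\cdot\mathsf{opt}$, with the product $\rho\beta$ in place of the ratio. See Lemmas 4.2 and 3.1.

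We briefly describe the main tool, which is used for Theorem 1.2. A candidate clique of size $d$ is encoded by a $d$-dimensional subspace $W$. There are too many candidates to give each its own node. Instead, $W$ is represented jointly by $\sqrt k$ nodes in each layer of a layered graph. These nodes carry random vectors, taken alternately from $W$ and from $W^\perp$, and orthogonal nodes in consecutive layers are adjacent. The nodes representing $W$ therefore support $k$ edge-disjoint paths.

Every second layer tests one edge of the clique. The difficulty is that a solution might pass different tests with different subspaces. We prove that every small node-set splits into clusters, each representing a single subspace, with few edges per node between the clusters. If there is no clique, every path must use one of these edges, and so many paths require many nodes.

Creating a gap by combining a Clique instance with an auxiliary graph goes back to Lin [14]. Random sampling is used to control small dense subgraphs in [3, 16]. The proof of Theorem 1.1 uses the weak form of acceptance from Feige's multiprover system [8], in the list-agreement formulation of Moshkovitz [17]. Manurangsi [15] relates the degree of Label Cover to its gap in order to prove hardness of other connectivity problems.

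Section 2 contains the decomposition theorem, and section 3 derives Theorem 1.2 from it. Section 4, which can be read independently, proves Theorem 1.1. Section 5 lists open problems.

## 2. Decomposition of random orthogonality graphs.

### 2.1. Clusters and decompositions.

Let $d\ge2$, and let $J$ be a $d$-partite graph with parts $V_1,\dots,V_d$ and $N$ vertices in total. We reserve the word *vertex* for $J$. Fix an integer $m\ge16d^2$, and let $q$ be the smallest power of 2 such that
$$q\ge N^{3/d}\qquad\text{and}\qquad q\ge m^{26d}.\tag{1}$$

We work in $\mathbb F_q^{3d}$ with the standard bilinear form. This form is nondegenerate, so $\dim S^\perp=3d-\dim S$ and $(S^\perp)^\perp=S$ for every subspace $S$. All random choices below are uniform and independent.

To each vertex $a\in V_i$ assign the vector
$$c(a)=(\mathbf e_i,\gamma_a)\in\mathbb F_q^{d}\times\mathbb F_q^{2d},$$
where $\mathbf e_i$ is the $i$th unit vector and $\gamma_a$ is random. Number the pairs of parts from 1 to $T=\binom d2$.

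**DEFINITION 2.1.** *The* orthogonality graph *$\Gamma$ has layers $L_1,\dots,L_{2T}$. Each node $u$ receives a random vector $x_u\in\mathbb F_q^{3d}$ and has a set $X_u$ of at most three vectors, as follows.*

- *For each edge $ab$ of $J$ between the $j$th pair of parts, $L_{2j-1}$ contains $2mq^{2d}$ nodes $u$ with $X_u=\{c(a),c(b),x_u\}$. These nodes are called* odd.
- *Each layer $L_{2j}$ consists of $2mq^{d}$ nodes $u$ with $X_u=\{x_u\}$. These nodes are called* even.

*Nodes $u,v$ in consecutive layers are joined by one edge if every vector of $X_u$ is orthogonal to every vector of $X_v$.*

By (1),
$$|V(\Gamma)|\le(d^2+N^2)\,mq^{2d}\le m^2N^2q^{2d}\le q^{3d}.\tag{2}$$

A *$d$-space* is a $d$-dimensional subspace of $\mathbb F_q^{3d}$. A node $u$ is *inside* a subspace $S$ if $X_u\subseteq S$.

**DEFINITION 2.2.** *A node* belongs *to a $d$-space $W$ if it is odd and inside $W$, or even and inside $W^\perp$. A* cluster *is either a single node or a set of nodes that all belong to one $d$-space. A* cluster decomposition *of $Z\subseteq V(\Gamma)$ is a partition of $Z$ into clusters. An edge of $\Gamma[Z]$ is* crossing *if its ends lie in different parts of the partition.*

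Two nodes in consecutive layers that belong to the same $d$-space are adjacent. The following theorem says that such complete bipartite graphs account for all but a linear number of the edges of any small subgraph. Put
$$K=14d^2,\qquad R=49dK,\qquad \Delta=3R=2058\,d^3 .$$
Note that $\Delta$ depends on neither $m$ nor $N$.

**THEOREM 2.1 (the cluster decomposition theorem).** *With probability at least $7/8$, every $Z\subseteq V(\Gamma)$ with $|Z|\le m^2$ has a cluster decomposition with at most $\Delta|Z|$ crossing edges.*

### 2.2. Properties of the random vectors.

The *critical dimension* is $d$ for odd nodes and $2d$ for even nodes. A node-set $Y$ *determines* a $d$-space $W$ if $\bigcup_{u\in Y}X_u$ contains a basis of $W$ or a basis of $W^\perp$. A node is *$Y$-ambiguous* if it belongs to two distinct $d$-spaces determined by $Y$.

Part (i) of the next lemma is the familiar subspace-evasiveness of a random set; cf. [7].

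**LEMMA 2.2.** *With probability at least $7/8$, all of the following hold.*

(i) *The map $c$ is injective, and every subspace of dimension at most $d$ contains $c(a)$ for fewer than $2d$ vertices $a$.*

(ii) *For each parity, every subspace of dimension below the critical one has fewer than $K$ nodes of that parity inside it.*

(iii) *For every $Y\subseteq V(\Gamma)$ with $|Y|\le m^2$, at most $K|Y|$ nodes are $Y$-ambiguous.*

*Proof.* (i) Injectivity fails with probability at most $N^2q^{-2d}\le1/q$.

Suppose that the vectors of $2d$ distinct vertices lie in a subspace of dimension at most $d$. Then these vertices can be ordered so that the last $d$ vectors lie in the span of the first $d$. For a fixed ordered tuple, condition on the first $d$ vectors. Each remaining vector lies in their span with probability at most $q^d/q^{2d}$, independently of the others. So such a tuple exists with probability at most
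$$N^{2d}q^{-d^2}\le q^{-d^2/3}\le 1/q .$$

From now on fix $c$ satisfying (i). We use the following elementary bound: if the probabilities of independent events sum to at most $\mu$, then at least $j$ of them occur with probability at most $\mu^j$.

(ii) Let $S$ be a fixed subspace. If $\dim S\le d-1$, then by (i) fewer than $2d^2$ edges $ab$ of $J$ have $c(a),c(b)\in S$. The expected number of odd nodes inside $S$ is therefore at most $2d^2\cdot2mq^{2d}\cdot q^{-2d-1}$. If $\dim S\le2d-1$, the expected number of even nodes inside $S$ is at most $T\cdot2mq^d\cdot q^{-d-1}$. Both quantities are at most
$$\theta=4d^2m/q\le q^{-1/2}.\tag{3}$$
There are at most $q^{6d^2}$ subspaces of dimension at most $2d$. Hence (ii) fails with probability at most $2q^{6d^2}q^{-K/2}\le2/q$.

(iii) The empty set determines no $d$-space. Fix $Y$ of size $y$, where $1\le y\le m^2$, and condition on the vectors $x_u$ with $u\in Y$. The nodes of $Y$ carry at most $3y\le m^3$ vectors. So $Y$ determines at most $2m^{6d}$ $d$-spaces, and these form at most $2m^{12d}$ unordered pairs.

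Consider such a pair $W\ne W'$. An odd node belonging to both is inside $W\cap W'$, which has dimension at most $d-1$. An even node belonging to both is inside $W^\perp\cap W'^\perp$, which has dimension at most $2d-1$. By (3) and (1), the expected number of $Y$-ambiguous nodes outside $Y$ is at most
$$2m^{12d}\cdot2\theta\le m^{12d+2}/q\le q^{-1/2}.$$

Under our conditioning, the nodes outside $Y$ are $Y$-ambiguous independently of each other. Thus at least $(K-1)y$ of them are $Y$-ambiguous with probability at most $q^{-(K-1)y/2}$. By (2), part (iii) fails with probability at most
$$\sum_{y\ge1}q^{3dy-(K-1)y/2}\le\sum_{y\ge1}q^{-y}\le 2/q .$$

The total failure probability is at most $6/q\le1/8$. $\square$

### 2.3. Proof of Theorem 2.1.

Fix $\Gamma$ with the three properties of Lemma 2.2. We will show that every small node-set contains a node whose neighborhood is described by at most one $d$-space, and then remove such nodes one at a time.

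**DEFINITION 2.3.** *Let $Z\subseteq V(\Gamma)$. A $d$-space is* $Z$-rich *if at least $2R$ nodes of $Z$ belong to it. A node $u\in Z$ is* regular in $Z$ *if both of the following hold:*

(a) *$u$ belongs to at most one $Z$-rich $d$-space;*

(b) *either $u$ has at most $3R$ neighbors in $Z$, or $u$ belongs to a $Z$-rich $d$-space to which all but at most $R$ of its neighbors in $Z$ also belong.*

For a node-set $Q$, let $\langle Q\rangle$ be the span of $\bigcup_{u\in Q}X_u$. We need a linear-algebra version of the sampling lemma of Karger, Klein, and Tarjan [12].

**LEMMA 2.3.** *Let $Q\subseteq Z$, and let $Y$ contain each node of $Z$ independently with probability $p=1/(4K)$. With probability at least $3/4$, fewer than $48dK$ nodes of $Q$ are not inside $\langle Q\cap Y\rangle$.*

*Proof.* Scan $Q$ in a fixed order, revealing membership in $Y$ one node at a time. Call a node *fresh* if it is not inside the span of the previously scanned nodes of $Y$. A fresh node joins $Y$ with probability $p$, and if it does, the dimension of the span increases. The dimension can increase at most $3d$ times. Hence the expected number of fresh nodes is at most $3d/p=12dK$. Every node of $Q$ that is not inside $\langle Q\cap Y\rangle$ is fresh, so Markov's inequality gives the claim. $\square$

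**LEMMA 2.4.** *Every $Z\subseteq V(\Gamma)$ with $1\le|Z|\le m^2$ contains a node that is regular in $Z$.*

*Proof.* Choose $Y\subseteq Z$ as in Lemma 2.3. By Lemma 2.2(iii), the expected number of $Y$-ambiguous nodes is at most $Kp|Z|=|Z|/4$. It therefore suffices to show that a node $u\in Z$ that is not regular is $Y$-ambiguous with probability at least $1/2$.

*Suppose that* (a) *fails.* Let $W$ be any $Z$-rich $d$-space. Choose a set $Q\subseteq Z$ of $R$ nodes of the same parity that belong to $W$. With probability at least $3/4$, more than $R-48dK\ge K$ nodes of $Q$ are inside $S=\langle Q\cap Y\rangle$. In that event $S$ has at least the critical dimension, by Lemma 2.2(ii).

Now $S\subseteq W$ if the nodes of $Q$ are odd, and $S\subseteq W^\perp$ if they are even. So $S=W$ or $S=W^\perp$, and $Y$ determines $W$. Applying this to two $Z$-rich $d$-spaces to which $u$ belongs, we see that $u$ is $Y$-ambiguous with probability at least $1/2$.

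*Suppose that* (b) *fails.* Let $Q$ be the set of neighbors of $u$ in $Z$. Then $|Q|>3R$, and all nodes of $Q$ have the parity opposite to that of $u$. Let $d'$ be their critical dimension, and let $S=\langle Q\cap Y\rangle$.

For a subspace $S'\subseteq S$ of dimension $d'$, define the $d$-space $W(S')$ to be $S'$ if the nodes of $Q$ are odd, and $S'^\perp$ if they are even. Since $X_u$ is orthogonal to $S$, the node $u$ belongs to $W(S')$. So does every node of $Q$ inside $S'$.

With probability at least $3/4$, all but at most $R$ nodes of $Q$ are inside $S$. Assume that this happens. Then more than $2R$ nodes of $Q$ are inside $S$, so $\dim S\ge d'$ by Lemma 2.2(ii). If $\dim S=d'$, then $W(S)$ is $Z$-rich and shows that (b) holds, a contradiction.

Hence the nodes of $Q\cap Y$ carry $d'+1$ linearly independent vectors. Two different subsets of $d'$ of these vectors span distinct subspaces $S_1,S_2\subseteq S$. The $d$-spaces $W(S_1)$ and $W(S_2)$ are distinct, both are determined by $Y$, and $u$ belongs to both. Thus $u$ is $Y$-ambiguous. $\square$

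Now let $|Z|=z\le m^2$. By repeatedly removing a regular node, order $Z$ as $u_1,\dots,u_z$ so that $u_j$ is regular in $Z_j=\{u_1,\dots,u_j\}$ for every $j$. If $u_j$ belongs to a $Z_j$-rich $d$-space, that space is unique by (a), and we call it the *label* of $u_j$. Put nodes with the same label in one cluster, and make each unlabeled node a cluster by itself.

**LEMMA 2.5.** *At most $3R$ crossing edges join $u_j$ to $\{u_1,\dots,u_{j-1}\}$.*

*Proof.* We may assume that $u_j$ has more than $3R$ neighbors in $Z_j$. By (b), $u_j$ has a label $W$, and all but at most $R$ of these neighbors belong to $W$.

List the nodes of $Z$ that belong to $W$ in our order. If $u_i$ is on this list and is not among its first $2R$ members, then $W$ is $Z_i$-rich, so the label of $u_i$ is $W$. Thus at most $2R$ nodes of $Z$ belong to $W$ without having label $W$. Altogether, at most $R+2R$ earlier neighbors of $u_j$ lie outside its cluster. $\square$

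Summing over $j$ gives at most $3Rz=\Delta|Z|$ crossing edges. This proves Theorem 2.1.

## 3. Hardness of NWkF (proof of Theorem 1.2).

We reduce from the following problem, to which Clique has a standard polynomial time reduction preserving $d$; cf. [9].

**Multicolored Clique.**
*Instance:* A $d$-partite graph $J$ on $N$ vertices, with parts $V_1,\dots,V_d$.
*Objective:* Decide whether $J$ has a clique of size $d$.

**LEMMA 3.1.** *Given such a graph $J$ with $d\ge2$ and an integer $m\ge16d^2$, one can construct, in randomized time polynomial in $N^9m^{80d^2}$, a simple graph $G$ with nodes $s,t$ that has the following properties. Its number of nodes satisfies $m\le n\le N^9m^{80d^2}$. Moreover, with $k=m^2$:*

(i) *If $J$ has a $d$-clique, then with probability at least $7/8$ some subgraph $H$ with at most $2d^2k$ nodes has $\lambda_H(s,t)\ge k$.*

(ii) *If $J$ has no $d$-clique, then with probability at least $7/8$ the following holds for all $\ell\le k$: every subgraph $H$ with $\lambda_H(s,t)\ge\ell$ has at least $m\ell/\Delta$ nodes.*

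*Proof.* Sample $\Gamma$ once, and place $m$ disjoint copies of it in a row. Join the last layer of each copy to the first layer of the next by the orthogonality rule of Definition 2.1. Add a node $s$ and $k$ new nodes, each adjacent to $s$ and to the whole first layer of the first copy. Attach a node $t$ to the last layer of the last copy in the same way.

The resulting graph $G$ is simple, and its edges join consecutive layers only. By (1) we have $q^{3d}\le8^dN^9m^{78d^2}$, so (2) gives
$$n\le mq^{3d}+2k+2\le 2mq^{3d}\le N^9m^{80d^2}.$$
The bound on the construction time follows as well.

(i) Let $a_1,\dots,a_d$ form a clique, with $a_i\in V_i$. The vectors $c(a_1),\dots,c(a_d)$ span a $d$-space $W$. In an even layer, each of the $2mq^d$ nodes belongs to $W$ with probability $q^{-d}$. In an odd layer, each of the $2mq^{2d}$ nodes made for the corresponding edge of the clique belongs to $W$ with probability $q^{-2d}$.

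Given $c$, each of these counts is binomial with mean $2m$. By Chebyshev's inequality it is below $m$ with probability at most $2/m$. Since $2T\le d^2$ and $m\ge16d^2$, with probability at least $7/8$ every layer of $\Gamma$ contains $m$ nodes that belong to $W$.

Select such $m$ nodes in each layer of each copy, together with $s$, $t$, and their $2k$ neighbors. The selected sets in consecutive layers of the copies span complete bipartite graphs $K_{m,m}$. Send one unit of flow forward along each of their edges. At each end, distribute the $k$ neighbors of the terminal evenly among the $m$ selected nodes of the adjacent layer. This gives an $st$-flow of value $k$ with at most one unit on each edge. The number of selected nodes is $2Tm^2+2k+2\le2d^2k$.

(ii) Assume the properties of Lemma 2.2. They imply the conclusion of Theorem 2.1 and the injectivity of $c$.

We first show that no cluster meets every layer of $\Gamma$. Such a cluster has at least two nodes, so all its nodes belong to some $d$-space $W$. Since it meets every odd layer, for every pair of parts there is an edge $ab$ of $J$ between them with $c(a),c(b)\in W$.

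The projection of $W$ to the first $d$ coordinates therefore contains all of $\mathbf e_1,\dots,\mathbf e_d$. As $\dim W=d$, this projection is a bijection onto $\mathbb F_q^d$. Since $c$ is injective, each $V_i$ has exactly one vertex $a_i$ with $c(a_i)\in W$. These vertices are pairwise adjacent, contradicting the assumption on $J$.

Now take $\ell$ edge-disjoint $st$-paths in $H$. Fix one copy of $\Gamma$, and let $Z$ be the set of its nodes that lie in $H$. We claim that $|Z|\ge\ell/\Delta$. This is clear if $|Z|>m^2$. Otherwise, take a cluster decomposition of $Z$ as in Theorem 2.1.

Each of the $\ell$ paths has a subpath within the copy from its first layer to its last layer. To obtain it, stop at the first visit to the last layer, and start at the last preceding visit to the first layer. This subpath meets every layer, so it does not lie in one cluster and must use a crossing edge. The paths are edge-disjoint, and hence $\ell\le\Delta|Z|$.

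Summing over the $m$ disjoint copies gives (ii). $\square$

Give all nodes of $G$ weight 1. Suppose that an algorithm for NWkF achieves on these instances a ratio
$$\rho<\frac{m}{4200\,d^5}.\tag{4}$$
Then $\rho\cdot2d^2k<mk/\Delta$, and we can decide Multicolored Clique as follows. If $\lambda_G(s,t)<k$, answer "no." Otherwise run the algorithm, and answer "yes" if and only if its output has fewer than $mk/\Delta$ nodes. By Lemma 3.1 the answer is correct with probability at least $7/8$. It remains to choose $m$.

For the first algorithm of Theorem 1.2, take the least $m>4200d^5$ with $g(m^2)>4200d^5$. Then (4) holds. Both $m$ and $k=m^2$ are computable functions of $d$, so the total time $f(k)\,(N^9m^{80d^2})^{O(1)}$ has the form $h(d)N^{O(1)}$.

For the second algorithm, take $m=\lceil N^{1/d^2}\rceil$. Then $N\le m^{d^2}\le2^{d^2}N$. So the total time again has the required form, and $m\le n\le m^{89d^2}$. As $g$ is nondecreasing,
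$$k^{1/2-\varepsilon}\,n^{1/g(n)}\le m^{\,1-2\varepsilon+89d^2/g(m)}.$$
Once $N$ exceeds a computable function of $d$, we have $m>4200d^5$, $m^\varepsilon>4200d^5$, and $89d^2/g(m)\le\varepsilon$. Then (4) holds. For smaller $N$, exhaustive search takes time bounded by a computable function of $d$.

This proves Theorem 1.2.

*Remark.* Lemma 3.1 also has a consequence for 3-SAT. Split a formula with $\nu$ clauses into $d=\lceil\nu^{1/3}\rceil$ groups of nearly equal size. Let $V_i$ consist of the satisfying assignments to the variables of the $i$th group, and join consistent assignments from different groups. Then $N=2^{O(\nu^{2/3})}$, and the ratio $k^{1/2-\varepsilon}$ satisfies (4) for some $m=d^{O(1/\varepsilon)}$. Hence a polynomial time $k^{1/2-\varepsilon}$-approximation for NWkF would solve 3-SAT in randomized time $2^{O(\nu^{2/3}\log\nu)}$.

## 4. Hardness of NWSN (proof of Theorem 1.1).

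Here we reduce from the following problem.

**Label Cover.**
*Instance:* A bipartite multigraph $(A+B,F)$ without isolated vertices, a label set $\Sigma$, and a (possibly partial) map $\pi_e:\Sigma\to\Sigma$ for each $e\in F$.
*Objective:* Choose labels $\sigma:A\cup B\to\Sigma$ to maximize the fraction of edges $e=ab$, with $a\in A$ and $b\in B$, that satisfy $\pi_e(\sigma(a))=\sigma(b)$.

The maximum fraction is the *value* of the instance. In this section $N$ denotes the size of the instance, which bounds $|A|$, $|B|$, $|F|$, and $|\Sigma|$. We use two known results.

**THEOREM 4.1.**

(i) (Dinur and Steurer [6, Corollary 1.4].) *For every constant $c>0$, it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $(\log N)^{-c}$.*

(ii) (The PCP theorem [1] and parallel repetition [20].) *For every constant $0<\varepsilon<1$, no polynomial time algorithm distinguishes value $1$ from value at most $2^{-\log^{1-\varepsilon}N}$, unless $\mathrm{NP}\subseteq\mathrm{Quasi(P)}$.*

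In our reduction each terminal examines $k$ edges at one vertex of $B$. If the labels arriving along these edges agree, a single weighted node passes all $k$ paths to the terminal. If no two of them agree, every path needs its own weighted node.

**LEMMA 4.2.** *Given a Label Cover instance and an integer $2\le k\le N$, one can construct in polynomial time an instance of NWSN in which all pairs of terminals have requirement $k$, and which has the following properties, where $\eta=1/k^2$.*

(i) *If the value is $1$, there is a feasible subgraph of weight $1+\eta$.*

(ii) *If the value is at most $k^{-22}$, then for every $\ell\le k$, any subgraph in which the terminals are pairwise $\ell$-edge-connected has weight at least $(1-\eta)\ell$.*

*Proof.* Let $p$ be a prime with $N\le p\le2N$. For $b\in B$, fix a map $\phi_b$ from $\mathbb Z_p$ to the edges at $b$ under which each edge has at most $\lceil p/\deg(b)\rceil\le2p/\deg(b)$ preimages.

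For each triple $t=(b,\alpha,\beta)\in B\times\mathbb Z_p\times\mathbb Z_p$, put
$$\mu(t)=\frac{\deg(b)}{|F|\,p^2},\qquad e_{t,i}=\phi_b(\alpha+i\beta)\quad(i=1,\dots,k).$$
Then $\mu$ is a probability distribution on the triples. Since $k\le p$, the residues $\alpha+i\beta$ are uniform and pairwise independent. Hence, for $i\ne j$ and any edges $e,e'$ at $b$ (possibly equal),
$$\Pr_{t\sim\mu}[e_{t,i}=e]\le\frac2{|F|},\qquad \Pr_{t\sim\mu}[e_{t,i}=e,\ e_{t,j}=e']\le\frac4{|F|\deg(b)}.\tag{5}$$

The terminals are a root $s$ and all the triples $t$. They have weight 0. The remaining nodes and the edges are as follows.

- For $a\in A$ and $x\in\Sigma$, there is a node $[a,x]$ of weight $\eta\deg(a)/|F|$, joined to $s$ by $k$ parallel edges.
- For each triple $t$ and $y\in\Sigma$, there is a node $[t,y]$ of weight $\mu(t)$, joined to $t$ by $k$ parallel edges.
- For each $t$, $y$, and $1\le i\le k$, there is a *gate* $[t,y,i]$ of weight 0. It has one edge to $[t,y]$. It also has one edge to each $[a,x]$ such that $a$ is the end of $e_{t,i}$ in $A$ and $\pi_{e_{t,i}}(x)=y$.

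The graph has $O(N^5)$ nodes.

(i) Let $\sigma$ satisfy all the edges. Take all terminals and all gates, the nodes $[a,\sigma(a)]$ for $a\in A$, and the node $[t,\sigma(b)]$ for each $t=(b,\alpha,\beta)$. Their total weight is $\eta+1$.

For a triple $t$, let $a_i$ be the end of $e_{t,i}$ in $A$. The induced subgraph contains the paths
$$t,\ \ [t,\sigma(b)],\ \ [t,\sigma(b),i],\ \ [a_i,\sigma(a_i)],\ \ s\qquad(i=1,\dots,k).$$
They are edge-disjoint if the $i$th path uses the $i$th edge of each parallel class. Since $\lambda(t,t')\ge\min\{\lambda(t,s),\lambda(s,t')\}$, all requirements are met.

(ii) Let $H$ be such a subgraph. We may assume that $w(H)\le k$. For $a\in A$ and $e=ab\in F$, define
$$\Sigma_a=\{x:[a,x]\in V(H)\},\qquad I_e=\pi_e(\Sigma_a).$$
Call a triple $t$ *scattered* if the sets $I_{e_{t,1}},\dots,I_{e_{t,k}}$ are pairwise disjoint.

We first show that if $t$ is scattered, then $H$ contains at least $\ell$ of the nodes $[t,y]$. Let $X$ consist of $t$, all nodes $[t,y]$, and all gates $[t,y,i]$ with $y\notin I_{e_{t,i}}$. No gate in $X$ is adjacent to a node $[a,x]$ of $H$. So every edge of $H$ that leaves $X$ joins some $[t,y]$ to a gate $[t,y,i]$ with $y\in I_{e_{t,i}}$. For each $y$ there is at most one such $i$. As $X$ separates $t$ from $s$, at least $\ell$ edges of $H$ leave $X$, and the claim follows.

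Consequently,
$$w(H)\ge\ell\cdot\Pr_{t\sim\mu}[t\text{ is scattered}].\tag{6}$$

It remains to bound this probability. Put $\Lambda=4k^6$, and call an edge $ab\in F$ *heavy* if $|\Sigma_a|>\Lambda$. From $w(H)\le k$ we get
$$\sum_{a\in A}\frac{\deg(a)}{|F|}\,|\Sigma_a|\le \frac k\eta=k^3 .$$
Thus the fraction of heavy edges is at most $1/(4k^3)$. By (5), some $e_{t,i}$ is heavy with probability at most $2k/(4k^3)=\eta/2$.

Say that $e$ and $e'$ *collide* if neither is heavy and $I_e\cap I_{e'}\ne\emptyset$. Let $\xi$ be the probability of a collision when $e=ab$ is uniform in $F$ and $e'$ is uniform among the edges at $b$.

Label the Label Cover instance at random, making all choices independently. Each $a\in A$ takes a uniform label from $\Sigma_a$. Each $b\in B$ picks a uniform edge $e'$ at $b$ and takes a uniform label from $I_{e'}$. When a set is empty, an arbitrary label is used. If the edge picked by $b$ collides with $e=ab$, then $e$ is satisfied with probability at least $1/\Lambda^2$. So the value is at least $\xi/\Lambda^2$, and therefore $\xi\le\Lambda^2k^{-22}=16k^{-10}$.

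By (5), the probability that $e_{t,i}$ and $e_{t,j}$ collide for some $i<j$ is at most
$$\binom k2\cdot4\xi\le32k^{-8}\le\eta/2 .$$
A triple with no heavy edge and no colliding pair is scattered. Hence $t$ is scattered with probability at least $1-\eta$, and (6) gives (ii). $\square$

The gap in Lemma 4.2 for $\ell=k$ is
$$k\cdot\frac{1-\eta}{1+\eta}\ge k-\frac2k ,$$
which exceeds $k-\varepsilon$ when $k>2/\varepsilon$. An infeasible instance can be recognized by maximum flow computations, and it cannot arise from value 1. Thus a $(k-\varepsilon)$-approximation algorithm distinguishes value 1 from value at most $k^{-22}$.

For the first statement of Theorem 1.1, take $k=\lceil\log^{c+1}N\rceil$ and apply Theorem 4.1(i) with exponent $23(c+1)$. For the second, take $k=\lceil2^{\log^{1-\varepsilon/2}N}\rceil$ and apply Theorem 4.1(ii) with $\varepsilon/4$.

In both cases, for all large $N$, we have $2/\varepsilon<k\le N$, and the upper bound on the value in Theorem 4.1 is at most $k^{-22}$. Since $n=O(N^5)$, we also have $k\ge\log^cn$ in the first case and $k\ge2^{\log^{1-\varepsilon}n}$ in the second.

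This proves Theorem 1.1.

*Remark.* Subdividing the parallel edges by nodes of weight 0 makes the graph simple, so Theorem 1.1 holds for simple graphs as well.

## 5. Open problems.

- Can the reduction in Theorem 1.2 be derandomized? More ambitiously, is it NP-hard to approximate NWkF within $k^{1/2-\varepsilon}$?
- Does the NP-hardness in Theorem 1.1 extend to $r_{\max}=n^{\Omega(1)}$? By Lemma 4.2, this would follow from NP-hardness of Label Cover with perfect completeness and polynomially small soundness.
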